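# Convergence Time of Ratio Consensus in Directed Graphs with Arbitrary Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratio consensus (push-sum) computes the exact average in a strongly connected digraph under arbitrary bounded delays, but the available worst-case bounds on its convergence time are exponential in the size or diameter of the network. We show that, on a fixed digraph, the effect of time-varying delays is controlled by a static parameter $\kappa\ge1$ of the weight matrix, which we call the circulation number. If all self-weights are at least $p>0$ and all delays are at most $\bar\tau$, then for every $\beta\in(0,1]$ accuracy $\epsilon$ is reached within
$$\exp\!\big(C\kappa(\bar\tau+1)^2\log(e/p)/\beta^3\big)\,\gamma^{-1-\beta}\log\frac1{\epsilon\pi_{\min}}$$
steps. Here $C$ is absolute, $\gamma$ is the singular-value gap of the weight matrix, and $\pi_{\min}$ is its smallest stationary probability. For fixed $p$ and $\bar\tau$, this gives logarithmic time on doubly stochastic directed expanders, and nearly the delay-free bound when the stationary flow decomposes into cycles of bounded length. The exponential dependence on $\kappa$ is necessary. For periodic networks on a torus of side $L$, with fixed pattern, fixed small accuracy and fixed $\bar\tau\ge1$, we obtain a dichotomy. The worst-case time is $L^{2+o(1)}$ if the mean drift vanishes, and exponential in $L$ otherwise.

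## I. INTRODUCTION

Many distributed estimation, control and optimization methods rely on a routine that averages values held by the nodes of a network. When links are directed, the standard routine is ratio consensus, also called push-sum [2], [3]. Each node runs two linear iterations and outputs their ratio.

Hadjicostis and Charalambous [1] proved that this ratio tends to the exact average even when messages suffer arbitrary bounded delays. They left open the worst-case effect of the delays on the speed of convergence, and examined the role of network size only by simulation. Their proof rests on a lower bound for entries of matrix products that is exponentially small in $n(\bar\tau+1)$, where $n$ is the number of nodes and $\bar\tau$ is the delay bound.

The general rate bounds known to us share this feature. Those for the delayed agreement algorithm [4], [5] and for delayed or asynchronous push-sum [6]–[9] are exponential in the product of the delay bound and the size or diameter of the network. Other results address different questions. Tsianos and Rabbat [6] bound the Poincaré constant of the augmented network when delays are constant. Spectral conditions are available for undirected networks with small delays [10], and qualitative robustness holds very generally [11]. These results do not say when a directed network that averages quickly without delays still does so under all bounded delays.

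The answer cannot be read from the spectral gap. Consider two orientations of a square grid on a torus of side $L$. In the first, all rows point east and all columns point north. In the second, the directions alternate, as in a Manhattan street network. Both average in time $O(L^2\log L)$ without delays. We prove that delays of a single step can make the first network take exponential time, whereas the second takes time $L^{2+o(1)}$ for every fixed delay bound.

The difference is measured by a *circulation number* $\kappa$, which depends only on the weight matrix. Our main theorem applies to every fixed, strongly connected digraph with positive self-weights, and allows messages to arrive out of order. For a fixed delay bound and self-weights bounded below, it shows that delays multiply the usual spectral bound on the convergence time by at most $e^{O(\kappa)}\gamma^{-\beta}$. Here $\gamma$ is the gap and $\beta>0$ is any fixed number. The directed ring shows that the factor exponential in $\kappa$ is needed. A corresponding rate holds for the delayed agreement algorithm.

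The proof uses several classical ideas. Capacities of non-reversible chains, and their comparison with symmetric ones, are studied in [12], and walks built from cycles in [13], [18]. The logarithmic energy estimate in Lemma 1 follows an idea of Moser [14]. Counting oscillations is a familiar tool for delay equations [15].

Section II introduces the notation and the circulation number, and Section III represents delays through a random walk. Section IV proves the general bound. Section V classifies periodic networks, and Section VI concludes.

## II. NOTATION AND PRELIMINARIES

### A. Notation

Time intervals consist of integers, and $|I|$ is the number of elements of $I$. We write $a_+=\max(a,0)$. The letters $C,C_1,C_2,\dots$ denote positive absolute constants, and $C$ may change from line to line. For a function $x_v(t)$ of node and time, $\min_I x$ denotes the function $v\mapsto\min_{t\in I}x_v(t)$, and similarly for $\max_I x$.

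Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n\ge2$ nodes. The weight matrix $P=[p_{wv}]$ is column stochastic, with $p_{wv}>0$ exactly when $w=v$ or there is a link from $v$ to $w$. Put $p=\min_v p_{vv}$. The *standard weights* give each node's self-loop and outgoing links equal weight.

Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $Q=P^T$, and let $\pi$ be its stationary distribution. The chain starts from $\pi$ unless a starting node is specified. We write $\pi(f)=\sum_v\pi_vf(v)$ and $\|f\|^2=\pi(f^2)$. The words *mean* and *measure* refer to $\pi$. The gap $\gamma$ is defined by
$$1-\gamma=\max\{\|Qf\|:\ \pi(f)=0,\ \|f\|=1\}.$$
It gives the standard estimate [16]
$$|Q^m(v,w)/\pi_w-1|\le(1-\gamma)^m/\pi_{\min}.\tag{1}$$

Write $\Delta f=f(X_0)-f(X_1)$. The quantity $\|f\|^2-\|Qf\|^2$ is the mean conditional variance of $f(X_1)$ given $X_0$, so
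$$\|f\|^2-\|Qf\|^2\ge p\,\mathbb E(\Delta f)^2.\tag{2}$$

For $A\subset\mathcal V$, let $\mathrm{fl}(A)=\mathbb P(X_0\in A,\,X_1\notin A)$. Stationarity gives $\mathrm{fl}(A)=\mathrm{fl}(\mathcal V\setminus A)$. The conductance is $\Phi=\min\{\mathrm{fl}(A)/\pi(A):0<\pi(A)\le1/2\}$. Cheeger's inequality [17], applied to the symmetrized chain, reads $\mathbb E(\Delta f)^2\ge\Phi^2\operatorname{Var}_\pi f$. Hence
$$\gamma\ge p\Phi^2/2.\tag{3}$$

### B. Ratio Consensus

The message sent from $v$ to $w$ at time $k$ suffers an integer delay $\tau_{wv}[k]\in[0,\bar\tau]$, with $\tau_{vv}[k]=0$. The protocol of [1] is
$$y_w[k+1]=\sum_v\ \sum_{s\ge0:\ s+\tau_{wv}[s]=k}p_{wv}\,y_v[s],$$
together with the same iteration for $z$, started from $z[0]=\mathbf 1$. Node $w$ estimates $\mu^*=\frac1n\sum_vy_v[0]$ by $\mu_w[k]=y_w[k]/z_w[k]$.

The *worst-case convergence time* $\mathcal T(\epsilon)$ is the least $k_0$ such that $|\mu_w[k]-\mu^*|\le\epsilon$ for all $k\ge k_0$, all nodes $w$, all $y[0]\in[0,1]^n$ and all admissible delays. When $\bar\tau=0$, (1) gives
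$$\mathcal T(\epsilon)\le C\gamma^{-1}\log\frac1{\epsilon\pi_{\min}}.\tag{4}$$

### C. The Circulation Number

For disjoint nonempty sets $U,W\subset\mathcal V$, the capacity [12] is
$$\operatorname{cap}(U,W)=\mathbb P(X_0\in U,\text{ and }X_1,X_2,\dots\text{ visits }W\text{ before }U).$$
It is the rate at which the chain makes round trips between the two sets. Define the *one-sided energy*
$$\mathcal D(f)=\mathbb E(\Delta f)_+^2,$$
which charges only the steps along which $f$ decreases.

**Definition 1.** The *circulation number* $\kappa$ is the least constant such that $\operatorname{cap}(U,W)\le\kappa\,\mathcal D(f)$ for all $U,W$ and all $f$ with $f=0$ on $U$ and $f=1$ on $W$.

On a directed ring with standard weights, round trips occur at rate of order $1/n$. A function that decreases linearly around the ring has one-sided energy of order $1/n^2$. Thus $\kappa$ is at least of order $n$ there.

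We use the definition through the following consequence. For any function $f$, real $a$, $h>0$ and integer $m\ge1$,
$$\mathbb P\Big(f(X_0)\le a,\ \max_{j\le m}f(X_j)\ge a+h\Big)\le\frac{\kappa\,m\,\mathcal D(f)}{h^2}.\tag{5}$$
Indeed, take $U=\{f\le a\}$ and $W=\{f\ge a+h\}$. Splitting according to the last visit to $U$ before the first visit to $W$ bounds the left side by $m\operatorname{cap}(U,W)$. Truncating $f$ to $[a,a+h]$ does not increase $\mathcal D(f)$.

**Proposition 1.**

(a) $\kappa\ge1$, with equality if $Q$ is reversible.

(b) $\kappa\le16/\Phi$.

(c) If the link flows $\pi_vQ(v,w)$, $v\ne w$, are a nonnegative combination of closed walks of length at most $\ell$, then $\kappa\le\ell^2/2$.

(d) Let $t_{\rm mix}$ be the first time at which the chain is within total variation distance $1/4$ of $\pi$ from every start. Then $\gamma^{-1}\le128\,\kappa\,t_{\rm mix}/p$.

*Proof.* Let $h(v)$ be the probability that the chain started at $v$ is in $W$ before it is in $U$. The function $(I-Q)h$ has mean zero and vanishes outside $U\cup W$. Its $\pi$-weighted sum over $U$ is $-\operatorname{cap}(U,W)$. So for every $f$ as in Definition 1, including $f=h$,
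$$\operatorname{cap}(U,W)=\mathbb E[f(X_0)\Delta h]=\tfrac12\mathbb E(\Delta h)^2.\tag{6}$$

(a) Taking $U=\mathcal V\setminus W$ gives $\kappa\ge1$. In the reversible case, the middle term of (6) equals $\frac12\mathbb E[\Delta f\Delta h]\le\sqrt{\mathcal D(f)\operatorname{cap}(U,W)}$.

(b) If $A$ contains $W$ and avoids $U$, then (6) with $f=1_A$ gives
$$\operatorname{cap}(U,W)=\mathbb E[(1_A(X_1)-1_A(X_0))h(X_1)]\le\mathrm{fl}(A).$$
We may assume $0\le f\le1$. Let $g$ be one of $(f-\frac12)_+$ and $(\frac12-f)_+$ whose support has measure at most $1/2$. Put
$$Y=\int_0^{1/2}2s\,\mathrm{fl}(\{g>s\})\,ds=\mathbb E(\Delta (g^2))_+=\mathbb E(-\Delta (g^2))_+.$$
The integral shows that $Y\ge\operatorname{cap}(U,W)/4$ and $Y\ge\Phi\|g\|^2$. Cauchy–Schwarz, applied to the first expectation if $g=(f-\frac12)_+$ and to the second otherwise, gives $Y\le2\|g\|\sqrt{\mathcal D(f)}$. Hence $Y\le4\mathcal D(f)/\Phi$.

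(c) Along one closed walk, the increments of $h$ sum to zero. Its contribution to the middle term of (6) is therefore at most
$$(\max f-\min f)\cdot\tfrac12\sum|\Delta h|\le\frac\ell2\Big(\sum(\Delta f)_+^2\Big)^{1/2}\Big(\sum(\Delta h)^2\Big)^{1/2},$$
where extrema and sums are taken along the walk. Summing over the walks with their coefficients gives $\operatorname{cap}(U,W)\le\frac\ell2\sqrt{2\mathcal D(f)\operatorname{cap}(U,W)}$.

(d) We use the standard dyadic truncation argument. Let $g\ge0$ vanish on a set of measure at least $1/2$, and let $g_k$ be its truncation to $[2^k,2^{k+1}]$. From any start, $g(X_{t_{\rm mix}})=0$ with probability at least $1/4$. Applying (5) to $-g_k$ gives $4^k\pi(g\ge2^{k+1})\le4\kappa t_{\rm mix}\mathcal D(-g_k)$. Summing over $k\in\mathbb Z$ gives $\|g\|^2\le64\kappa t_{\rm mix}\mathbb E(\Delta g)^2$.

Apply this to the positive and negative parts of $f$ minus its median. We obtain $\operatorname{Var}_\pi f\le64\kappa t_{\rm mix}\mathbb E(\Delta f)^2$, and (2) finishes the proof. ∎

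## III. MODELING DELAYS

### A. Trajectories

Put $B=\bar\tau+1$. Given *lags* $d_{vw}(t)\in\{1,\dots,B\}$ with $d_{vv}(t)=1$, a *trajectory* is a solution of
$$x_v(t)=\sum_wQ(v,w)\,x_w\big(t-d_{vw}(t)\big),\qquad t\ge1,\tag{7}$$
with arbitrary initial values for $-B<t\le0$. This is the delayed agreement algorithm of [4] with constant weights.

Let $\operatorname{osc}(t)$ be the length of the smallest interval containing all $x_v(s)$ with $t-B<s\le t$. That interval also contains all later values.

Ratio consensus is dual to (7). Fix a node $w_0$ and a time $k$. For $0\le t\le k$, let $x_v(t)$ be the fraction of a unit of mass, held by $v$ at time $k-t$, that is held by $w_0$ at time $k$. Then (7) holds with $d_{vw}(t)=1+\tau_{wv}[k-t]$ and
$$x_{w_0}(0)=1,\qquad\text{all other initial values equal to }0.\tag{8}$$
We continue this trajectory past time $k$ with lags equal to $1$. By linearity,
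$$y_{w_0}[k]=\sum_vx_v(k)\,y_v[0],\qquad z_{w_0}[k]=\sum_vx_v(k).\tag{9}$$

### B. Transport of Time Instants

Start the chain at $v$. The *transport* of a time $s$ is the sequence
$$s_0=s,\qquad s_{j+1}=s_j-d_{X_jX_{j+1}}(s_j),$$
stopped once $s_j\le0$. By (7), $x_{X_j}(s_j)$ is a martingale. The law of the chain does not depend on the lags, so several times can be transported along the same path.

Since $s-mB\le s_m\le s-m$, we have
$$Q^m\min\nolimits_Ix\le x(s)\le Q^m\max\nolimits_Ix\qquad\text{if }[s-mB,s-m]\subset I\subset[0,\infty).\tag{10}$$
A nonnegative trajectory also satisfies
$$x_v(t)\ge p\,x_v(t-1),\qquad t\ge1.\tag{11}$$

## IV. BOUNDING THE EFFECT OF DELAYS IN A DIGRAPH

**Assumptions 1.**

(A1) The digraph is fixed and strongly connected. The weights are constant and column stochastic, with smallest self-weight $p>0$.

(A2) Link delays are at most $\bar\tau$ and are otherwise arbitrary. A node's own value is never delayed.

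Throughout, put $\Theta=\kappa B^2\log(e/p)$.

**Theorem 1.** Under (A1) and (A2), for all $\beta,\epsilon\in(0,1]$,
$$\mathcal T(\epsilon)\le e^{C\Theta/\beta^3}\,\gamma^{-1-\beta}\log\frac1{\epsilon\pi_{\min}}.$$

**Theorem 2.** Under (A1) and (A2), for all $\beta\in(0,1]$, every trajectory of (7) satisfies
$$\operatorname{osc}(k)\le\frac2{\sqrt{\pi_{\min}}}\exp\!\big(-e^{-C\Theta/\beta^3}\gamma^{1+\beta}k\big)\operatorname{osc}(0).$$

Proposition 1 and (3) give the following consequences of Theorem 1.

**Corollary 1.** Fix $\bar\tau$, $\beta$ and a positive lower bound on the self-weights.

(i) If the conductance is bounded below, then $\mathcal T(\epsilon)=O(\log\frac1{\epsilon\pi_{\min}})$. For doubly stochastic weights this is $O(\log(n/\epsilon))$.

(ii) If $\kappa$ is bounded, then $\mathcal T(\epsilon)=O(t_{\rm mix}^{1+\beta}\log\frac1{\epsilon\pi_{\min}})$.

(iii) Case (ii) includes digraphs with standard weights whose links can be partitioned into directed cycles of bounded length.

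For (iii), note that in-degrees equal out-degrees. Hence $\pi_v$ is proportional to one plus the out-degree, and all links carry the same flow.

**Example 1.** Exponential dependence on the delay bound is unavoidable. Take two nodes with all weights $1/2$, so that $\kappa=\gamma=1$, and let $B\ge2$. Delay each message so that it enters the receiver's state at the next multiple of $B$. At those times $z=\mathbf 1$, and $y_1-y_2$ is multiplied by $-(1-2^{1-B})$ in each period. Thus $\mathcal T(1/4)\ge2^B/C$.

The idea of the proof is as follows. If a trajectory in $[0,1]$ fails to contract, most nodes must keep alternating between values near $0$ and values near $1$. Most of these extreme values persist under transport, so they sweep past any fixed time window. Seen from that window, the chain travels between two fixed sets of nodes faster than (5) permits.

### A. A Local Estimate

**Lemma 1.** Let $H\ge4$, and let $S\ge4BH$, $t\ge0$ and $b\in[t+3S-1,t+40S]$ be integers. Put $I=[t,t+3S)$ and $I'=[t+2S,t+3S)$. Suppose that $u:\mathcal V\times[t,b]\to[e^{-H},1]$ satisfies
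$$u_v(s)\ge\sum_wQ(v,w)\,u_w\big(s-d_{vw}(s)\big),\qquad t+B\le s\le b.\tag{12}$$
Let $A$ be the set of nodes $v$ such that $u_v=1$ throughout $I$ and $u_v(s)\le2e^{-H}$ for some $s\le b$. Then
$$\pi(A)\le\frac{C_1\kappa B}{H^2}\,\Lambda,\qquad\text{where }\Lambda=\pi\Big(\log\frac{\min_{I'}u}{\min_Iu}\Big).$$

*Proof.* Let $K=\lfloor S/B\rfloor$. For $0\le k\le K$, put $c_k=t+2S-kB$ and
$$\varphi_k(v)=\min\Big\{1,\ \min_{s\in I}u_v(s)\,e^{2H(c_k-s)_+/S}\Big\}.$$
Then $\varphi_0\le\min_{I'}u$, $\varphi_K\ge\min_Iu$, and $\varphi_{k+1}\le\varphi_k\le e^{1/2}\varphi_{k+1}$.

We claim that $Q\varphi_{k+1}\le\varphi_k$. This is clear at nodes where $\varphi_k=1$. At any other node, the minimizing time satisfies $s>c_k-S/2\ge t+B$, because $u\ge e^{-H}$. Each $s'=s-d_{vw}(s)$ then lies in $I$ and satisfies $c_{k+1}-s'\le c_k-s$. The claim follows from (12).

By telescoping, some $k<K$ has $\pi(\log(\varphi_k/\varphi_{k+1}))\le\Lambda/K$. Put $f=-\log\varphi_{k+1}$. Then $\mathbb E\Delta f=0$ and
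$$\mathbb Ee^{\Delta f}=\pi(Q\varphi_{k+1}/\varphi_{k+1})\le\pi(\varphi_k/\varphi_{k+1})\le1+2\Lambda/K.$$
Since $a_+^2\le2(e^a-1-a)$ for all real $a$, it follows that $\mathcal D(f)\le4\Lambda/K\le8B\Lambda/S$.

Let $v\in A$. Then $f(v)=0$, and a time $s$ with $u_v(s)\le2e^{-H}$ lies to the right of $I$. Transport $s$ until it first enters $I'$, which takes at most $40S$ steps. By (12), optional stopping and Markov's inequality, $u\le4e^{-H}$ at the endpoint with probability at least $1/2$. At such an endpoint, $f\ge H-\log4\ge H/2$. Now (5) gives
$$\frac{\pi(A)}2\le\frac{\kappa\cdot40S\cdot8B\Lambda/S}{(H/2)^2}.\qquad∎$$

### B. Counting Alternations

In this subsection, $x$ is a trajectory with values in $[0,1]$. Fix $\alpha\in(0,1/18]$ and put
$$H=\lceil C_2\kappa B/\alpha^2\rceil,\qquad R=32BH,\qquad\delta_*=p^R/20.$$
The constant $C_2\ge1$ is chosen in the proof of Lemma 3.

A *point* of node $v$ is a time $s\ge0$ together with a *type* $\sigma\in\{0,1\}$. Its *error* is $|x_v(s)-\sigma|$. It is a *$\lambda$-point* if its error is at most $\lambda$. Points keep their type under transport, so their errors are martingales.

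Applying (11) to $x$ and to $1-x$ gives the following separation property.

**(S)** Two $5\delta_*$-points of opposite types at the same node are more than $R$ apart. In particular, one step of transport preserves their order.

For $\lambda<1/2$, list the $\lambda$-points of $v$ in an interval $J$ in time order. The maximal blocks of a single type are its *$\lambda$-runs*. Their number is the greatest length of a sequence of $\lambda$-points in $J$ with alternating types. Let $N(J,\lambda)$ be the mean of this number over $v$. It is nondecreasing in both $J$ and $\lambda$.

**Proposition 2.** Let $\delta_0=10^{-\lceil2/\alpha\rceil}\delta_*$. For every integer $T\ge e^{C_3H/\alpha}$,
$$N([T/2,T],\delta_0)\le2T^{8\alpha}.$$

The proof needs two lemmas. Call a $\lambda$-run *$m$-stable* if it contains a point whose transport remains a $\lambda$-point throughout $m$ steps with probability at least $1-e^{-H}/2$. The first lemma shows that few runs are unstable.

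**Lemma 2.** Let $0<\delta\le\delta_*$ and $0<\theta\le1$. Let $m,K\ge1$, $a_0\ge0$ and $b\ge a_0+KmB$ be integers, and put $N^+=N([a_0,b],5\delta)$. There exist $a\in[a_0+mB,a_0+KmB]$ and $\lambda\in[\delta/2,\delta]$ such that the mean number of $\lambda$-runs in $[a,b]$ that are not $m$-stable is at most
$$\Big(2\theta+\frac{20e^H}{\theta^2K}\Big)N^+.$$

*Proof.* Give a point of error $\xi$ the reward
$$r(\xi)=(5-\xi/\delta)_+^2-15.$$
This function is convex and at most $10$. It is at least $1$ on $[0,\delta]$, strictly decreasing on $[0,5\delta]$, and equal to $-15$ from $5\delta$ onward.

Let $\Psi_J(v)$ be the largest total reward of a time-ordered alternating sequence of points of $v$ in $J$, all with errors below $5\delta$. The empty sequence is allowed. Then $0\le\pi(\Psi_J)\le10N(J,5\delta)$. By telescoping, some $a=a_0+imB$ with $1\le i\le K$ satisfies
$$\pi(\Psi_{[a-mB,b]})-\pi(\Psi_{[a,b]})\le10N^+/K.\tag{13}$$
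At each node, fix an optimal sequence for $[a,b]$ and call its points *selected*.

*Step 1: for $\lambda\le\delta$, every $\lambda$-run contains a selected point.* Suppose that a run contains none, and take a point $\omega$ in it. Consider the selected points immediately before and after $\omega$.

If neither has the type of $\omega$, then at most one of them exists. Appending $\omega$ to the sequence increases the reward.

Otherwise, let $\omega'$ be the neighbor of the same type. If its error exceeds $\lambda$, replacing it by $\omega$ increases the reward. If not, $\omega'$ lies in another run, so a $\lambda$-point of the opposite type lies between $\omega$ and $\omega'$. Inserting that point and $\omega$ increases the reward. Each case contradicts optimality.

*Step 2: selected points rarely deteriorate.* Transport the selected sequence of $X_0$ for $m$ steps. After each step, as long as the list contains a point of error at least $5\delta$, delete that point together with one neighbor in the list, if it has one.

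The list remains alternating, and by (S) it remains in time order. Each deleted group has total reward at most $-5$.

For a selected point $\omega$, let $\xi_j$ be its error after $j$ steps. Let $\zeta$ be its deletion step, or $m$ if it survives. The surviving list is admissible for $\Psi_{[a-mB,b]}(X_m)$, and $X_m$ has law $\pi$. Hence (13) gives
$$\mathbb E\sum_\omega\big[r(\xi_\zeta)-r(\xi_0)+1\{\omega\text{ is deleted}\}\big]\le10N^+/K.\tag{14}$$

Now condition on $X_0$ and fix $\omega$. The function $\psi(\xi)=r(\xi)-r(\xi_0)-r'(\xi_0)(\xi-\xi_0)$ is convex and nonnegative, and $\mathbb Er(\xi_\zeta)-r(\xi_0)=\mathbb E\psi(\xi_\zeta)$. If $\xi_0\le\delta$, then $\psi\ge\theta^2$ on $[\xi_0+\theta\delta,\infty)$. Doob's inequality gives
$$q(\omega):=\mathbb P\Big(\max_{j\le m}\xi_j>\xi_0+\theta\delta\Big)\le\mathbb P(\omega\text{ is deleted})+\theta^{-2}\mathbb E\psi(\xi_\zeta).$$
By (14), the mean number of selected $\delta$-points with $q(\omega)>e^{-H}/2$ is at most $20e^HN^+/(\theta^2K)$.

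*Step 3: choice of the level.* Averaging over $\lambda\in[\delta/2,\delta]$, we find a level for which the mean number of selected points with error in $(\lambda-\theta\delta,\lambda]$ is at most $2\theta N^+$. By Step 1, every unstable run contains either such a point or a selected point with $q(\omega)>e^{-H}/2$. ∎

The second lemma bounds the number of all runs in terms of the unstable ones.

**Lemma 3.** Let $\lambda\le\delta_*$, $S_*\ge1$ and $m\ge40S_*$, and let $J=[a,b]$ with $a\ge mB$. Let $N^u$ be the mean number of $\lambda$-runs in $J$ that are not $m$-stable. Then
$$N(J,\lambda)\le\frac C\alpha\,S_*^\alpha\Big(1+\frac{|J|}{S_*}+N^u\Big).$$

*Proof.* At a node with $k$ runs, let $t_1<\dots<t_k$ be their starting times, and put $t_0=a$ and $t_{k+1}=b+1$. For $0\le i\le k$, define
$$g_i=t_{i+1}-t_i,\qquad h_i=\min(g_i,S_*)^\alpha.$$
Let $W$ be the mean of $\sum_ih_i$. Then $N(J,\lambda)\le W$.

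Call an index $i$ *regular* if $1\le i\le k-2$, $g_i\le S_*$, both $g_{i+1}$ and $g_{i+2}$ are at most $2g_i$, and runs $i+1$ and $i+2$ are $m$-stable. Its *scale* is the power of two $S$ with $4S\le g_i<8S$. Property (S) gives $g_i>R$, so $4BH\le S\le S_*$.

*Step 1: regular indices carry little weight.* Fix a power of two $S\in[4BH,S_*]$, a type $\sigma$, and a time $t$ with $[t,t+3S)\subset J$. Put $b'=\min(b,t+40S)$.

Let $Z_v$ be the set of times $s\in[t,b']$ at which $v$ has a $\lambda$-point of type $\sigma$ that is followed, within $(s,b']$, by a $\lambda$-point of the opposite type. For the transport of $s$ from $v$, define
$$u_v(s)=\min\big\{1,\ e^{-H}+\mathbb P\big(s_j\ge t\text{ and }s_j\notin Z_{X_j}\text{ for some }j\ge0\big)\big\}.$$
This function equals $1$ outside $Z_v$. It satisfies (12), by the Markov property and the concavity of $\min(1,\cdot)$. Lemma 1 therefore gives
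$$\pi(A)\le\frac{C_1\kappa B}H\,\pi\{v:Z_v\ne\emptyset\}.\tag{15}$$

Suppose that $i$ is regular at $v$ with scale $S$. Let $t\in[t_i,t_i+S)$, and let $\sigma$ be the type of run $i+1$. We show that $v\in A$.

The window $[t,t+3S)$ lies in $[t_i,t_{i+1})$, so $u_v=1$ there. Runs $i+1$ and $i+2$ lie in $[t,b']$, because $t_{i+3}\le t_i+5g_i<t+40S$. Take a point witnessing stability in each of these runs. With probability at least $1-e^{-H}$, both remain $\lambda$-points for $m$ steps, and then they remain in order by (S). On this event, the earlier point stays in $Z_{X_j}$ for as long as its time is at least $t$, which requires $j\le40S\le m$. Hence $u_v\le2e^{-H}$ at that point, and $v\in A$.

On the other hand, $Z_v\ne\emptyset$ requires a run of $v$ to start in $(t,t+40S]$. This happens for at most $\sum_i\min(g_i,40S)$ values of $t$. Summing (15) over $t$ and $\sigma$ gives
$$S\cdot\pi\big(\#\{\text{regular indices of scale }S\}\big)\le\frac{2C_1\kappa B}H\,\pi\Big(\sum_i\min(g_i,40S)\Big).$$
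Multiply by $S^{\alpha-1}$ and sum over $S$. Splitting the sum over powers of two at $S=g$ shows that
$$\sum_{S\le S_*}S^{\alpha-1}\min(g,40S)\le\frac C\alpha\min(g,S_*)^\alpha.$$
We conclude that
$$\pi\Big(\sum_{i\text{ regular}}h_i\Big)\le\frac{C\kappa B}{\alpha H}\,W.\tag{16}$$

*Step 2: charging the other indices.* Suppose that $1\le i\le k-2$, that $g_i\le S_*$, and that one of $g_{i+1},g_{i+2}$ exceeds $2g_i$. Then move from $i$ to such an index. Repeat until no move is possible, and call the final index $i'$ *terminal*.

At least $(i'-i)/2$ moves were made, and each move except possibly the last at least doubled $\min(g,S_*)$. Thus $h_i\le2\cdot2^{-\alpha(i'-i)/2}h_{i'}$, and
$$\sum_ih_i\le\frac C\alpha\sum_{i'\text{ terminal}}h_{i'}.$$

A terminal index that is not regular belongs to $\{0,k-1,k\}$, or has $g_{i'}>S_*$, or has an unstable run among the next two. The mean number of such indices is at most $3+|J|/S_*+2N^u$. With (16), this gives
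$$W\le\frac{C\kappa B}{\alpha^2H}\,W+\frac C\alpha S_*^\alpha\Big(3+\frac{|J|}{S_*}+2N^u\Big).$$
These constants do not depend on $C_2$. Choose $C_2$ so that the coefficient of $W$ on the right is at most $1/2$. ∎

*Proof of Proposition 2.* Put $i_1=\lceil2/\alpha\rceil$ and $D=\lfloor T/(2i_1)\rfloor$. For $0\le i\le i_1$, let
$$N_i=N([iD,T],10^{-i}\delta_*).$$
By (S), $N_0\le T$. Take
$$S_*=T^{1-6\alpha},\qquad m=\lceil40S_*\rceil,\qquad\theta=T^{-2\alpha},\qquad K=\Big\lfloor\frac D{mB}\Big\rfloor.$$
For $C_3$ large, $K\ge\alpha T^{6\alpha}/(CB)\ge1$.

For $i<i_1$, apply Lemma 2 with $a_0=iD$, $b=T$ and $5\delta=10^{-i}\delta_*$. The resulting $a$ and $\lambda$ satisfy $a\le(i+1)D$ and $\lambda\ge10^{-i-1}\delta_*$. Lemma 3 then gives
$$N_{i+1}\le\frac C\alpha T^{7\alpha}+\frac{CBe^H}{\alpha^2}T^{-\alpha}N_i\le\tfrac12T^{8\alpha}+T^{-\alpha/2}N_i.$$
The last inequality holds for $C_3$ large, since $B/\alpha^2\le H$. Iterating gives $N_{i_1}\le T^{8\alpha}+1$. Finally, $i_1D\le T/2$. ∎

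### C. From Alternations to Convergence

*Proof of Theorem 2.* Take $\alpha=\beta/18$, and let $\delta=\delta_0$ be as in Proposition 2. Then $\log(1/\delta)\le C\Theta/\beta^2$. Put
$$T=\big\lceil e^{C_4\Theta/\beta^3}\gamma^{-1-\beta}\big\rceil,\qquad\eta=\frac\delta{128T},\qquad G=\big\lceil\gamma^{-1}\log(1/\eta)\big\rceil.$$
Thus $\|Q^Gf-\pi(f)\|\le\eta\|f\|$ for all $f$, and $\gamma^{-1}\le T^{1-9\alpha}$. For $C_4$ large, Proposition 2 applies and $(G+1)B\le T^{1-8\alpha}/20$.

*Step 1: contraction up to a small error.* Suppose that $0\le x\le1$. The interval $[T/2,T]$ contains at least $4T^{8\alpha}$ disjoint windows of length $(G+1)B$. The number of windows in which a node has $\delta$-points of both types is at most its number of $\delta$-runs. By Proposition 2, there is a window $I$ for which such nodes have measure at most $1/2$.

For one of the two types, the nodes with no $\delta$-point of that type in $I$ therefore have measure at least $1/4$. Hence
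$$\pi(\min\nolimits_Ix)\ge\delta/4\qquad\text{or}\qquad\pi(\max\nolimits_Ix)\le1-\delta/4.$$
Apply (10) with $m=G$. There is an interval of length $1-\delta/4$ such that, over the last $B$ times of $I$, the largest distance of $x$ from that interval has norm at most $\eta$.

*Step 2: iteration.* Define
$$E(t)=\min_{c_0\le c_1}\Big\{c_1-c_0+16T\,\Big\|\max_{t-B<s\le t}\operatorname{dist}\big(x(s),[c_0,c_1]\big)\Big\|\Big\}.$$
Then $E(0)\le\operatorname{osc}(0)$ and $\operatorname{osc}(t)\le E(t)/\sqrt{\pi_{\min}}$.

Fix $t$ and a minimizing interval $[c_0,c_1]$. On $(t-B,t]$, write $x=x'+x''$, where $x'$ is $x$ truncated to $[c_0,c_1]$. Continue both parts by (7), and put $g=\max_{(t-B,t]}|x''|$.

Stopping the transport when it enters $(t-B,t]$ gives
$$|x''(s)|\le h:=\sum_{j=0}^TQ^jg\quad(t\le s\le t+T),\qquad\|h\|\le2T\|g\|.$$
Apply Step 1 to $x'$, after shifting time and rescaling. Let $t'\in[t+T/2,t+T]$ be the end of the resulting window. On $(t'-B,t']$, (10) gives $|x''|\le\pi(h)+|Q^Gh-\pi(h)|$. Therefore
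$$E(t')\le(1-\delta/4)(c_1-c_0)+4T\|g\|+16T\eta\big(c_1-c_0+2T\|g\|\big)\le(1-\delta/8)E(t).$$
At least $\lfloor k/T\rfloor$ such rounds are completed by time $k$. Hence
$$\operatorname{osc}(k)\le\pi_{\min}^{-1/2}(1-\delta/8)^{\lfloor k/T\rfloor}\operatorname{osc}(0),$$
which implies the theorem. ∎

To pass to ratios, we must also show that delays cannot make the denominator too small.

**Lemma 4.** For a trajectory with initial values (8), the common limit $x_\infty$ satisfies $x_\infty\ge(\gamma\pi_{\min})^{C\Theta}$.

*Proof.* In this proof, put
$$H=\lceil C_5\kappa B\rceil,\qquad S_0=4BH,\qquad\vartheta=\frac1{H+3S_0\log(e/p)}.$$
Then $1/\vartheta\le C\Theta$. Let $m=\lceil\gamma^{-1}\log(2/\pi_{\min})\rceil$, and let $i_*\ge0$ be the least integer with $3^{i_*}S_0\ge(m+1)B$.

Consider windows $I\subset[0,\infty)$ of length $3^iS_0$, with $0\le i\le i_*$, and levels $\eta\in(0,1]$. Give the pair $(I,\eta)$ the score
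$$8^i\eta^\vartheta\rho,\qquad\text{where }\rho=\pi\{\min\nolimits_Ix\ge\eta\}.$$
The supremum $\Omega$ of the scores is finite. By (11), the pair $([0,S_0),p^{S_0})$ shows that $\Omega\ge\pi_{\min}/e$. Choose a pair with score greater than $0.9\,\Omega$. We claim that $i=i_*$.

Suppose not, and let $I^+$ be the window with the same left endpoint as $I$ and three times its length. If $i=0$, then by (11) the pair $(I^+,p^{2S_0}\eta)$ has at least $8/e$ times the chosen score, a contradiction.

If $i\ge1$, apply Lemma 1 on $I^+$, with $S=|I|/3$ and $u=\min\{1,x/\eta+e^{-H}\}$. The last third $I'$ of $I$ is also an admissible window. Near-maximality gives
$$\pi\{\min\nolimits_{I'}x\ge\eta e^{-s}\}\le9\rho e^{\vartheta s},\qquad s\ge0.$$
Consequently,
$$\Lambda\le\pi\Big(\min\big\{H,\log(1+e^H\min\nolimits_{I'}x/\eta)\big\}\Big)\le9eH\rho+9\rho\sum_{k\ge0}e^{-k+\vartheta(H+k+1)}\le CH\rho.$$
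For $C_5$ large, Lemma 1 gives $\pi(A)\le\rho/2$. Every node with $\min_Ix\ge\eta$ and $\min_{I^+}x<\eta e^{-H}$ belongs to $A$. So $(I^+,\eta e^{-H})$ has at least $4/e$ times the chosen score, again a contradiction.

Thus $i=i_*$. Since $8^{i_*}\le(m+1)^2$, we obtain $\eta^\vartheta\rho\ge(\gamma\pi_{\min})^C$. By (1), $Q^m(v,w)\ge\pi_w/2$. Hence (10) gives $x\ge\eta\rho/2$ at every node during the last $B$ times of $I$, and therefore at all later times. Finally, $\eta\rho\ge(\eta^\vartheta\rho)^{1/\vartheta}$. ∎

*Proof of Theorem 1.* Fix $w_0$ and $k$, and take the trajectory in (9). Suppose that $\operatorname{osc}(k)\le\epsilon x_\infty/2$. Then $z_{w_0}[k]\ge nx_\infty/2$, and
$$|y_{w_0}[k]-\mu^*z_{w_0}[k]|=\Big|\sum_v(x_v(k)-x_\infty)(y_v[0]-\mu^*)\Big|\le n\operatorname{osc}(k).$$
Hence $|\mu_{w_0}[k]-\mu^*|\le\epsilon$. By Theorem 2 and Lemma 4, the supposition holds whenever
$$k\ge e^{C\Theta/\beta^3}\gamma^{-1-\beta}\Big(\log\frac4\epsilon+C\Theta\log\frac1{\gamma\pi_{\min}}\Big).$$
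Use $\log(1/\gamma)\le\gamma^{-\beta}/\beta$, and then replace $\beta$ by $\beta/2$. ∎

## V. CLASSIFYING PERIODIC INTERCONNECTIONS

For networks that repeat a fixed local pattern, the bound of Section IV identifies exactly which ones tolerate delays.

**Assumptions 2.**

(B1) A *pattern* is a stochastic transition kernel on $\mathbb Z^q\times\mathcal A$, where $q\ge1$ and $\mathcal A$ is finite. It is invariant under translations of $\mathbb Z^q$ and has positive self-weights and finitely many links at each node.

(B2) The induced chain on $\mathcal A$ is irreducible, and the infinite graph is connected when link directions are ignored.

For large $L$, reduction modulo $L$ gives a strongly connected network with $n=|\mathcal A|L^q$ nodes. The *drift* $\nu\in\mathbb R^q$ is the mean displacement in one step when the $\mathcal A$-coordinate is stationary.

**Theorem 3.** Fix a pattern satisfying (B1) and (B2), a delay bound $\bar\tau\ge1$, and $\epsilon\in(0,1/20]$. As $L\to\infty$:

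(i) If $\nu=0$, then $\kappa$ is bounded and $\mathcal T(\epsilon)=L^{2+o(1)}$.

(ii) If $\nu\ne0$, then $\kappa=O(L)$ and $e^{cL}\le\mathcal T(\epsilon)\le e^{c'L}$, for constants $c,c'>0$.

In both cases the convergence time without delays is $O(L^2\log L)$.

*Proof.* Constants in this proof may depend on the pattern, $\bar\tau$ and $\epsilon$.

*Upper bounds.* The stationary distribution is translation invariant, so all node probabilities and link flows are of order $1/n$. By (B2), nodes in the same cell or in adjacent cells can be joined by undirected paths of bounded length, chosen in a translation-invariant way. The two directions of any cut carry equal flow. Comparison with the nearest-neighbor torus therefore gives $\Phi\ge c/L$.

By (3) and Proposition 1(b), $\gamma^{-1}=O(L^2)$ and $\kappa=O(L)$. Now (4) gives the delay-free bound, and Theorem 1 gives the upper bound in (ii).

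Suppose that $\nu=0$. We decompose the flow into closed walks, in the spirit of [18]. The flows on the translation classes of links form a positive solution of a homogeneous linear system with integer coefficients. Its equations express conservation at each element of $\mathcal A$ and zero total displacement. Rational points are dense in the solution space, so this solution is a positive combination of finitely many positive integer solutions.

Each such integer solution gives the link multiplicities of an Euler tour of a multigraph on $\mathcal A$. The tour has zero displacement, so it lifts to a closed walk in $\mathbb Z^q\times\mathcal A$. The translates of these finitely many walks decompose the flow for every $L$. Proposition 1(c) shows that $\kappa$ is bounded. Since $\beta$ is arbitrary, Theorem 1 gives $\mathcal T(\epsilon)\le L^{2+o(1)}$.

*A criterion for slow convergence.* View a unit of mass as a particle that follows $Q$, each step taking one time unit plus its delay. Choose a speed $c_0$. Give a node with first coordinate $h$ the *phase* $h-c_0t$ modulo $L$ at time $t$.

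Let $V_1$ and $V_0$ be the sets of nodes whose initial phases are within $L/16$ of $0$ and of $L/2$, respectively. Each contains at least $n/10$ nodes. Let $y[0]$ be the indicator of $V_1$, so that $\mu^*\ge1/10$.

Suppose that all delays are at most $1$. Suppose also that every particle starting in $V_1$ or $V_0$ keeps its phase within $L/8$ of the corresponding center for $k+1$ steps, with probability at least $0.999$. Sum $y$ and $z$ over the node–time pairs with time in $\{k,k+1\}$ and phase within $L/4$ of $L/2$. Every particle is at a node at one of these two times. The sum of $y$ is thus at most $0.002n$, and the sum of $z$ is at least $0.099n$.

Some ratio is then below $0.03$, and so $\mathcal T(\epsilon)>k$.

*Lower bound in (i).* For a finite irreducible chain, the Poisson equation decomposes any centered sum of a bounded function of the steps into a martingale with bounded increments and a bounded remainder. Azuma's inequality therefore applies to the displacement. If $\nu=0$, the criterion holds with $c_0=0$, no delays and $k=\lfloor cL^2\rfloor$.

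*Lower bound in (ii).* After relabeling and reflecting coordinates, assume $\nu_1>0$. Let $\rho>0$ be the stationary probability that a step uses a link rather than a self-loop. Put $c_0=\nu_1/(1+\rho/2)$.

Delay a message by one step if its sender's phase modulo $L/2$ lies in $[0,L/4)$, and do not delay it otherwise. A particle just ahead of a center then has phase increment
$$\text{displacement}-c_0\big(1+1\{\text{a link is used}\}\big),$$
whose stationary mean is $-c_0\rho/2$. Just behind a center, the increment is the displacement minus $c_0$, whose stationary mean is $c_0\rho/2$.

Both expressions are functions of the steps of the undelayed chain. Over a given stretch of $r$ steps, consider the event that either sum differs from $r$ times its stationary mean by more than $rc_0\rho/2+L/16$. By Azuma's inequality, its probability is at most $4e^{-c(r+L)^2/r}\le4e^{-cL}$. So, with probability at least $1-4(k+1)^2e^{-cL}$, no stretch within the first $k+1$ steps has such a deviation.

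On this event, the phase cannot move more than $L/8$ from its center. To do so, it would have to move outward by more than $L/16$ during a stretch spent on one side of the center, where the mean increment points inward. The criterion thus holds with $k=\lfloor e^{c''L}\rfloor$ for some $c''>0$. ∎

**Example 2.** The directed ring with standard weights has nonzero drift. Its circulation number is $O(n)$, and delays of at most one step force $\mathcal T(1/20)\ge e^{cn}$. For every fixed $\bar\tau\ge1$, the factor $e^{O(\kappa)}$ in Theorem 1 therefore cannot be replaced by $e^{o(\kappa)}$.

**Example 3.** Give the two grid orientations of Section I the standard weights $1/3$, on a torus of even side $L$. Both weight matrices are doubly stochastic. The east–north orientation has drift $(1/3,1/3)$, so its worst-case time is exponential in $\sqrt n$. The Manhattan orientation has zero drift, so its worst-case time is $n^{1+o(1)}$.

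## VI. CONCLUSIONS

We bounded the convergence time of ratio consensus and of the agreement algorithm on a fixed digraph under arbitrary bounded delays. For a fixed delay bound and self-weights bounded below, networks of bounded circulation number retain nearly their delay-free convergence bound, whatever their size. Among periodic networks, these are exactly the ones with zero drift, and all others can be slowed exponentially by delays of one step.

Three questions remain open. We do not know whether the factor $\gamma^{-\beta}$ can be removed for general digraphs. The exponent in our upper bound is quadratic in the delay bound, whereas Example 1 forces only a linear exponent. Finally, outside the periodic class, we have shown bounded circulation number to be sufficient for tolerating delays, but have not characterized the networks that tolerate them.
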